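\documentclass[lettersize,journal]{IEEEtran}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage{cite}
\usepackage{booktabs}

\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{corollary}{Corollary}

\begin{document}
\title{The exact speed limit of event-triggered consensus with edge-based additive noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how fast single-integrator agents can agree when every edge of a digraph with a spanning tree adds independent white noise to a held copy of the sender's state. In this model, the privacy preserving scheme of Liang, Ding and Liu has a polynomial convergence rate. We consider all causal protocols, with private randomness only, whose holding error stays below a vanishing threshold. First, we prove a lower bound on the consensus error. If the limit always estimates the weighted initial average with mean-square error at most $V$, then no moment of order $p\ge2$ of the disagreement can decay, for all initial states, at an exponential rate above $2\beta^2V$. The constant $\beta$ is given by an explicit equation over the cuts of the graph. Second, we attain every smaller rate with an unbiased event-triggered protocol whose total number of events has finite mean. This protocol is designed from the graph and the noise intensities, and it uses a common clock and unconstrained inputs. Third, we show that the limit is $2\beta^2\alpha^2$ under $(\rho,\alpha)$ accuracy, and we bound the rate that is lost by imposing differential privacy. Closed-form examples show that the limit is not governed by the minimum cut.
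\end{abstract}

\section{Introduction}
Noise enters the consensus control of multi-agent systems (MASs) in two ways. It is present in the communication channels, and it is injected on purpose to hide the initial states \cite{Mo17,Nozari17,Gao19}. In both cases the agents usually agree slowly, and on a random value. Liang, Ding and Liu \cite{Liang23} study a continuous-time MAS in which each agent transmits the state sampled at its latest event and each edge adds its own white noise. With a gain of order $t^{-\gamma}$, $\gamma\in(0.5,1)$, they show that the $p$-th moment of the disagreement is $O(t^{-p\gamma/2})$, that the limit is unbiased with a given $(\rho,\alpha)$ accuracy, and that Zeno behavior does not occur. We ask how far this rate can be improved when the channels and the accuracy are kept and the control law is arbitrary.

The earlier work on this question falls into three groups, which concern stochastic approximation, quantized and coded consensus, and impossibility results. In \cite{Huang09,Li09}, decreasing gains are shown to give consensus under additive noise. In \cite{Raj11,Tang15}, polynomial convergence rates are derived, and in \cite{Kar09} the gain is scaled to trade accuracy against speed. In \cite{Chen17}, the fastest mean-square rate that gain design can provide is shown to be of order $1/t$. In \cite{Kashyap07,Aysal08}, agents with noiseless links work on a lattice of values, and in \cite{Carli11} error-correcting codes accelerate averaging over erasure channels. In \cite{Ayaso10,Xu17}, the time needed to compute a function is bounded from below through the capacities of cuts. In \cite{Clementi18}, binary consensus in a noisy gossip model is shown to need order $\log(1/\delta)$ rounds for error probability $\delta$.

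These results do not settle the question. The rate bounds of the first group concern linear protocols. The capacity bounds do not apply, because the channels of \cite{Liang23} have no power constraint. What restricts an agent here is that it must move its state in order to signal, and moving creates disagreement.

The closest analysis of such a conflict that we know of is in social learning, where an action must be both correct and informative \cite{Harel21}. Brandl \cite{Brandl25} bounds the learning rate of the slowest agent for arbitrary strategies, and shows that the bound is approached in large strongly connected networks. Our Lemma \ref{inertia} has the same outline as his argument on first deviations. In our problem there are no exogenous signals, the states are real and unbounded, and we obtain the exact exponent of every fixed network. To our knowledge, this exponent was not known even for two agents that hear each other.

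Our contributions are as follows. They hold for digraphs with a spanning tree and for the protocols of Definition \ref{def:protocol}.

1) We prove that a protocol with exponential rate $\kappa$ can only agree on values that are at least $\sqrt{2\kappa}/\beta$ apart, where $\beta$ is the cut constant of Definition \ref{def:beta}.

2) We construct an event-triggered protocol that comes arbitrarily close to this bound and has a finite expected number of events. It runs on local information, but it is designed from the whole graph.

3) We conclude that the supremum of the rates is $2\beta^2V$ at mean-square accuracy $V$ and $2\beta^2\alpha^2$ at $(\rho,\alpha)$ accuracy. Under a differential privacy constraint, we locate the first supremum within an explicit additive term.

Section \ref{Pro} defines the protocols and the constant $\beta$. Section \ref{Main} proves the lower bound, gives the construction, and treats accuracy, privacy and Zeno behavior. Section \ref{Ex} evaluates the limit on examples, and Section \ref{Con} concludes.

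{\bf Notations:}
$\|\cdot\|$ is the Euclidean norm, and $\|f\|_{I}=(\int_If^2(t)dt)^{1/2}$ for a function $f$ and an interval $I$. We write $s_+=\max\{s,0\}$, and $\mathbf 1_N$ is the vector of ones. $|W|$ is the Lebesgue measure of a set $W$ of times. The symbols $O(\cdot)$ and $o(\cdot)$ refer to large times, and their constants may depend on the protocol, the initial state and the order of the moment.

\section{Problem Statement}\label{Pro}
Let $\mathcal G=(\mathcal V,\mathcal E)$ be a weighted digraph without self-loops on $N\ge2$ agents. An edge $(j,i)$ lets agent $i$ hear agent $j$, and $\mathcal N_i=\{j:(j,i)\in\mathcal E\}$.

\begin{assumption}\label{tree}
\rm $\mathcal G$ has a directed spanning tree.
\end{assumption}

By a \emph{component} we mean a strongly connected component. Under Assumption \ref{tree}, exactly one component $\mathcal C_0$ has no incoming edge. The left null vector $r$ of the Laplacian, normalized by $r^T\mathbf 1_N=1$, vanishes outside $\mathcal C_0$. The target of the agents is $r^Tx(0)$.

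Following \cite{Liang23}, agent $i$ has the scalar dynamics $\dot x_i=u_i$ and transmits a held value $\tilde x_i(t)$. Over the edge $(j,i)$ it receives $\tilde x_j$ plus white noise. In integrated form, it observes
\begin{equation}\label{channel}
dy_{ji}(t)=\tilde x_j(t)dt+\sigma_{ji}dw_{ji}(t),\qquad y_{ji}(0)=0,
\end{equation}
where $\sigma_{ji}>0$ and the $w_{ji}$ are independent standard Brownian motions. Put $\bar\sigma=\max\sigma_{ji}$ and $\Gamma=(\sum_{(j,i)\in\mathcal E}\sigma_{ji}^{-2})^{1/2}$.

Each agent also has a private seed $\xi_i$. The seeds are uniform on $[0,1]$ and are independent of each other and of the noises. The data of agent $i$ are $\omega_i=(\xi_i,(y_{ji})_{j\in\mathcal N_i})$. Let $\Omega_i$ be the space of such data with continuous paths, let $\Omega=\prod_i\Omega_i$, and let $\mathcal F_t$ be generated by the seeds and the paths up to time $t$.

\begin{definition}\label{def:protocol}
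A \emph{protocol} is a family of measurable causal maps $(x_i(0),\omega_i)\mapsto(x_i(\cdot),\tilde x_i(\cdot))$, defined on $\mathbb R\times\Omega_i$, with the following properties.

(i) $x_i$ is continuous and starts at $x_i(0)$, and $\tilde x_i$ is right-continuous.

(ii) $|\tilde x_i(t)-x_i(t)|\le\theta(t)$ for a deterministic nonincreasing function $\theta:[0,\infty)\to[0,\infty)$ with $\theta(t)\to0$.

(iii) For every $x(0)\in\mathbb R^N$, the closed loop \eqref{channel} has a weak solution on $[0,\infty)$, and all $x_i(t)$ converge in mean square to a common random variable $x_\infty$.
\end{definition}

\begin{remark}
The scheme of \cite{Liang23} with gain $a(t)$ is a protocol with $\theta=\sqrt a$. Its integrals $\int a\,dy_{ji}$ are defined for every continuous path, since $a$ is monotone. Continuous communication is the case $\theta=0$. The definition puts no restriction on inputs, memory or knowledge of the graph. Property (ii) says that the agents exchange their states. Without it, they could signal at any power while standing still.
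\end{remark}

\begin{definition}\label{def:rate}
Let $d(t)=\max_{i,j}|x_i(t)-x_j(t)|$, and let $p\ge2$, $\rho\in(0,1)$ and $\kappa,V,\alpha>0$. A protocol
\begin{itemize}
\item has \emph{rate} $\kappa$ in the $p$-th moment if $\mathbb E\,d^p(t)=O(e^{-\kappa t})$;
\item has \emph{mean-square accuracy} $V$ if $\mathbb E(x_\infty-r^Tx(0))^2\le V$;
\item has \emph{$(\rho,\alpha)$ accuracy} if $\mathbb P\{|x_\infty-r^Tx(0)|<\alpha\}\ge1-\rho$;
\item is \emph{unbiased} if $\mathbb E\,x_\infty=r^Tx(0)$.
\end{itemize}
Each condition is required for every $x(0)\in\mathbb R^N$.
\end{definition}

For unbiased protocols, the third item is the accuracy notion used in \cite{Liang23}. Our objective is to find the supremum of the rates at a given accuracy. The answer involves the following constant.

\begin{definition}\label{def:beta}
A \emph{cut} is a nonempty set $S\ne\mathcal C_0$ of agents that is contained in one component, denoted by $\mathcal C(S)$. For $i\in\mathcal C(S)$, let $c_i(S)$ be the sum of $\sigma_{ji}^{-2}$ over those $j\in\mathcal N_i$ for which exactly one of $i,j$ lies in $S$. Put
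\begin{equation}\label{FS}
F_S(b)=\sum_{i\in\mathcal C(S)}\Big(\sqrt{c_i(S)}-b\Big)_+^2 .
\end{equation}
Let $\beta(S)$ be the positive solution of $F_S(b)=b^2$, and let $\beta=\min_S\beta(S)$.
\end{definition}

Some edge enters every cut, so $F_S(0)>0$. As $F_S$ is continuous and nonincreasing, $\beta(S)$ exists and is unique. For $b\ge0$,
\begin{equation}\label{root}
F_S(b)\ge b^2\quad\Longleftrightarrow\quad b\le\beta(S).
\end{equation}

We need one tool from stochastic analysis. Let $f=(f_{ji})$ be a progressively measurable process on $\Omega$, all of whose paths are locally bounded. A law on $\Omega$ has \emph{drift} $f$ if the seeds are independent and uniform and the processes $(y_{ji}-\int_0^\cdot f_{ji}dt)/\sigma_{ji}$ form a standard $(\mathcal F_t)$-Brownian motion. The closed loop has drift $f_{ji}=\tilde x_j$. For a law $P$ and an event $A$, put
\begin{equation*}
\ell_P(A)=\sqrt{2\ln(1/P(A))}\in[0,\infty].
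\end{equation*}
The next lemma is a standard consequence of Girsanov's theorem. It is proved in the Appendix for completeness.

\begin{lemma}\label{change}
Let $P$ and $Q$ have drifts $f$ and $f'$, let $\tau$ be a bounded stopping time, and let $A\in\mathcal F_\tau$. If, for a constant $H\ge0$,
\begin{equation*}
\sum_{(j,i)\in\mathcal E}\sigma_{ji}^{-2}\|f_{ji}-f'_{ji}\|_{[0,\tau]}^2\le H^2\quad\text{on }A,
\end{equation*}
then $\ell_Q(A)\le\ell_P(A)+H$ and $\ell_P(A)\le\ell_Q(A)+H$.
\end{lemma}

\section{Main Results}\label{Main}
We begin with the lower bound, because it dictates the form of an optimal controller.

\subsection{Lower bound analysis}
In this subsection, the protocol has rate $\kappa$ in the $p$-th moment for some $p\ge2$. Put $K=\sqrt{2\kappa}$, and let $n$ range over the positive integers. For any closed-loop law $P$ and any $\delta>0$, the inequalities of Jensen and Markov give
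\begin{equation*}
P\{\|d\|_{[n,n+1]}\ge\delta\}\le\delta^{-p}\int_n^{n+1}\mathbb E\,d^p(t)dt=O(e^{-\kappa n}).
\end{equation*}
Hence
\begin{equation}\label{markov}
\ell_P\{\|d\|_{[n,n+1]}\ge\delta\}\ge(K-o(1))\sqrt n .
\end{equation}
Property (ii) gives, for every $j$,
\begin{equation}\label{hold}
\|\tilde x_j-x_j\|_{[0,n+1]}\le\|\theta\|_{[0,n+1]}=o(\sqrt n).
\end{equation}

We now feed a single agent with artificial signals. For $v\in\mathbb R$ and $h\in\mathbb R^{\mathcal N_i}$, let $Q_i^{v,h}$ be the law on $\Omega_i$ with the constant drift $v+\sigma_{ji}h_j$ on the edge $(j,i)$. The following lemma says that an agent of a fast protocol may ignore a bias of size less than $K$ forever. As in \cite{Brandl25}, the proof uses independence to isolate the deviation of one agent, changes the law of its signals, and sums over the time of the deviation.

\begin{lemma}\label{inertia}
Let $v$ be in the support of $x_\infty$ for the initial state $x(0)$. Let $i\in\mathcal V$, $\|h\|<K$ and $\eta>0$. Then, with positive $Q_i^{v,h}$-probability, the state of agent $i$ started at $x_i(0)$ satisfies $\|x_i-v\|_{[n,n+1]}<3\eta$ for all large $n$.
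\end{lemma}
{\bf Proof}.
Put $\lambda=5\Gamma\eta$. It suffices to treat small $\eta$, so we assume that $4\lambda\le K-\|h\|$. Let $P$ be the closed-loop law and let $Q=\prod_jQ_j^{v,0}$. The function $\varphi_j=x_j-v$ depends only on $\omega_j$, so $\varphi_1,\dots,\varphi_N$ are independent under $Q$.

Suppose that $\tau\le n+1$ and that, on some event of $\mathcal F_\tau$,
\begin{equation}\label{energy}
\|\varphi_j\|_{[0,\tau]}\le3\eta\sqrt{n+1}\quad\text{for all }j.
\end{equation}
By \eqref{hold}, for large $n$ we then have $\|\tilde x_j-v\|_{[0,\tau]}\le4\eta\sqrt n$. Thus Lemma \ref{change} applies to $P$, $Q$ and this event with $H=4\Gamma\eta\sqrt n$.

Define the events
\begin{align*}
G_{j,n}&=\{\|\varphi_j\|_{[0,n]}\le\eta\sqrt n,\ \|\varphi_j\|_{[n,n+1]}\le\eta\},\\
B_n&=\{\|\varphi_i\|_{[0,n]}\le3\eta\sqrt n,\ \|\varphi_i\|_{[n,n+1]}\ge3\eta\}.
\end{align*}

First, we show that the events $G_{j,n}$ are not too rare under $Q$. By mean-square convergence and path continuity, both $n^{-1/2}\|x_j-x_\infty\|_{[0,n]}$ and $\|x_j-x_\infty\|_{[n,n+1]}$ tend to zero in $P$-probability. Since $P\{|x_\infty-v|\le\eta/2\}>0$, the numbers $\ell_P(\bigcap_jG_{j,n})$ are bounded for large $n$. On this intersection \eqref{energy} holds with $\tau=n+1$. Therefore, for large $n$,
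\begin{equation}\label{Gbound}
\ell_Q\Big(\bigcap_jG_{j,n}\Big)\le\lambda\sqrt n .
\end{equation}

Second, we show that $B_n$ is rare under $Q$. Let
\begin{equation*}
\tau=\min\big\{n+1,\ \inf\{t\ge n:\|\varphi_i\|_{[n,t]}\ge3\eta\}\big\}.
\end{equation*}
Let $A_n\in\mathcal F_\tau$ be the event on which
\begin{gather*}
\|\varphi_j\|_{[0,n]}\le3\eta\sqrt n\ \text{ for all }j,\qquad \|\varphi_i\|_{[n,\tau]}=3\eta,\\
\|\varphi_j\|_{[n,\tau]}\le\eta\ \text{ for all }j\ne i.
\end{gather*}
On $A_n$, condition \eqref{energy} holds, and $\|d\|_{[n,n+1]}\ge2\eta$ because $N\ge2$. By \eqref{markov} and Lemma \ref{change}, $\ell_Q(A_n)\ge(K-\lambda)\sqrt n$ for large $n$. Moreover, $A_n$ contains $B_n\cap\bigcap_{j\ne i}G_{j,n}$. Independence and \eqref{Gbound} give $\ell_Q(A_n)^2\le\ell_Q(B_n)^2+\lambda^2n$. Hence, for large $n$,
\begin{equation}\label{Bbound}
\ell_Q(B_n)\ge(K-2\lambda)\sqrt n .
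\end{equation}

Third, we add the bias. For a large integer $n_0$, let $Q'$ be obtained from $Q$ by adding the drift $\sigma_{ji}h_j$ on the edges into $i$ from time $n_0$ on. For $n\ge n_0$, Lemma \ref{change} with $\tau=n+1$ and $H=\|h\|\sqrt n$ turns \eqref{Bbound} into
\begin{equation*}
\ell_{Q'}(B_n)\ge(K-\|h\|-2\lambda)\sqrt n\ge2\lambda\sqrt n .
\end{equation*}
Since $Q'=Q$ on $\mathcal F_{n_0}$, this bound and \eqref{Gbound} yield
\begin{gather*}
Q'\Big(\bigcup_{n\ge n_0}B_n\Big)\le\frac{e^{-2\lambda^2n_0}}{1-e^{-2\lambda^2}},\\
Q'\{\|\varphi_i\|_{[0,n_0]}\le\eta\sqrt{n_0}\}\ge e^{-\lambda^2n_0/2}.
\end{gather*}
For large $n_0$, the second bound exceeds the first. So, with positive $Q'$-probability, $\|\varphi_i\|_{[0,n_0]}\le\eta\sqrt{n_0}$ and no $B_n$ with $n\ge n_0$ occurs.

On this event, the inequality $\|\varphi_i\|_{[0,n]}\le3\eta\sqrt n$ implies $\|\varphi_i\|_{[n,n+1]}<3\eta$, and hence $\|\varphi_i\|_{[0,n+1]}\le3\eta\sqrt{n+1}$. By induction, these inequalities hold for all $n\ge n_0$. Finally, the marginal of $Q'$ on $\Omega_i$ and $Q_i^{v,h}$ have deterministic drifts that differ only on $[0,n_0)$. By the Cameron--Martin theorem, they have the same null sets. $\hfill\blacksquare$

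Let $\Lambda$ be the union, over all $x(0)\in\mathbb R^N$, of the supports of $x_\infty$. It is the set of values on which the protocol can agree.

\begin{theorem}\label{lower}
Let Assumption \ref{tree} hold, and let a protocol have rate $\kappa$ in the $p$-th moment for some $p\ge2$. Then any two distinct values $v,v'\in\Lambda$ satisfy
\begin{equation}
\kappa\le\tfrac12\beta^2(v-v')^2 .
\end{equation}
\end{theorem}
{\bf Proof}.
Put $\Delta=|v-v'|$ and choose a cut $S$ with $\beta(S)=\beta$. Delete all agents that have no directed path to $\mathcal C(S)$. The remaining agents do not hear the deleted ones, so they run a protocol with the same limit and with rate $\kappa$. They include $\mathcal C_0$, hence an agent outside $S$. None of the remaining agents outside $\mathcal C(S)$ has an in-neighbor in $\mathcal C(S)$. We work in this smaller network.

Let $v$ and $v'$ be in the supports for the initial states $\bar x$ and $\bar x'$. Splice the two by setting
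\begin{equation*}
(x_i(0),v_i)=\begin{cases}(\bar x_i',v'),&i\in S,\\(\bar x_i,v),&i\notin S,\end{cases}
\end{equation*}
and let $P$ be the closed-loop law for this $x(0)$. Put $g_i=((v_j-v_i)/\sigma_{ji})_{j\in\mathcal N_i}$. Then $\|g_i\|=\Delta\sqrt{c_i(S)}$ for $i\in\mathcal C(S)$, and $g_i=0$ otherwise. Fix $K'\in(0,K)$, and let $h_i$ be the point nearest to $g_i$ in the ball of radius $K'$ about the origin. Then
\begin{equation*}
\Phi^2:=\sum_i\|g_i-h_i\|^2=\Delta^2F_S(K'/\Delta).
\end{equation*}

Let $\hat Q=\prod_iQ_i^{v_i,h_i}$ and fix $\eta\in(0,\Delta/6)$. Apply Lemma \ref{inertia} with $(\bar x',v')$ to the agents in $S$ and with $(\bar x,v)$ to the others. By independence, with positive $\hat Q$-probability, $\|x_i-v_i\|_{[n,n+1]}<3\eta$ for all $i$ and all large $n$. Consequently, the events
\begin{align*}
A_n=\bigcap_i\big\{&\|x_i-v_i\|_{[0,n+1]}\le4\eta\sqrt n,\\
&\|x_i-v_i\|_{[n,n+1]}\le3\eta\big\}
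\end{align*}
satisfy $\liminf_n\hat Q(A_n)>0$.

On the edge $(j,i)$, the difference between the drifts of $P$ and $\hat Q$, divided by $\sigma_{ji}$, is
\begin{equation*}
(g_i-h_i)_j+(\tilde x_j-v_j)/\sigma_{ji}.
\end{equation*}
By \eqref{hold} and the triangle inequality, for large $n$ Lemma \ref{change} applies to $A_n$ with $\tau=n+1$ and $H=\Phi\sqrt{n+1}+5\Gamma\eta\sqrt n$. Thus
\begin{equation*}
\ell_P(A_n)\le(\Phi+5\Gamma\eta+o(1))\sqrt n .
\end{equation*}
On $A_n$ we have $\|d\|_{[n,n+1]}\ge\Delta-6\eta>0$, so \eqref{markov} gives $K\le\Phi+5\Gamma\eta$. Letting $\eta\to0$ and then $K'\to K$, we obtain $(K/\Delta)^2\le F_S(K/\Delta)$. By \eqref{root}, $K\le\beta\Delta$, which is the claim. $\hfill\blacksquare$

In particular, a protocol that can agree on two different values cannot converge faster than exponentially. A protocol whose limit is a nondegenerate Gaussian variable, or is always exactly $r^Tx(0)$, has no exponential rate at all.

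\subsection{Controller design}\label{design}
Theorem \ref{lower} suggests agreeing on a point of a lattice $\Delta\mathbb Z$. Lemma \ref{inertia} suggests that an agent should stand still until it sees a bias larger than $\beta\Delta$. Such alarms are exponentially rare, so large motions are affordable when they occur.

Several ingredients of the design are borrowed. Error detection followed by a rare retransmission comes from feedback coding \cite{Yamamoto79,Kim11}. Local checking followed by a global reset comes from self-stabilization \cite{Awerbuch94}. Unbiased random rounding is used for consensus in \cite{Aysal08}.

\emph{Parameters.} Fix $\Delta>0$, $q\in(0,1]$, $\tau_0\in(0,1/2]$ and a rate $\kappa<\kappa_0:=\beta^2\Delta^2/2$. Put $R=\lceil2\beta\bar\sigma\rceil$ and $L=NR$. Choose $\epsilon\in(0,1)$ and then $M>0$ such that
\begin{gather}
\kappa_1:=(1-\epsilon)^2(1+\epsilon)^{-L-1}\kappa_0>\kappa,\label{eps}\\
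M^2\ge256N\bar\sigma^2\kappa_0\epsilon^{-3}.\label{gain}
\end{gather}
Let $J$ be the least integer with $(1+\epsilon)^{-J}\le\epsilon$. Then $(1+\epsilon)^{-J}\ge\epsilon/2$.

Choose a \emph{leader} in each component. The leader $o$ of $\mathcal C_0$ is arbitrary. The leader $i$ of any other component is an agent with an in-neighbor $\pi(i)$ outside that component. In each component, choose a spanning tree directed away from the leader, and let $\pi(i)$ be the parent of a non-leader $i$. Number the agents so that parents precede their children in these trees.

\emph{Motion and triggering.} An agent either stands still or performs a \emph{ramp}, which is a motion at constant nonzero speed. Fix a positive nonincreasing threshold $\theta(t)\to0$ such that $1/\theta$ grows at most polynomially. The threshold $\sqrt{a(t)}$ of \cite{Liang23} is an example. Agent $i$ sets $\tilde x_i=x_i$ at time $0$, whenever $|\tilde x_i-x_i|\ge\theta(t)$, and at the end of every ramp. Hence $\tilde x_i=x_i$ while the agent stands still.

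\emph{Messages.} A \emph{slot} consists of four quarters of equal length $\tau$. To send $m\in\mathbb R$ in a slot, agent $j$ stands still in the first quarter, moves by $Mm$ in the second, stands still in the third, and moves back in the fourth. A receiver $i$ subtracts the increment of $y_{ji}$ over the first quarter from that over the third, and divides by $M\tau$. It reads $m+\nu$, where the \emph{slot noise} $\nu$ depends only on $w_{ji}$ and is centered Gaussian with variance $2\sigma_{ji}^2/(M^2\tau)$. Thus
\begin{equation}\label{slot}
\mathbb P\{|\nu|\ge1/2\}\le2\exp\big(-M^2\tau/(16\bar\sigma^2)\big).
\end{equation}
Sending $m=0$ takes no motion and no event.

\emph{Initial stage.} All agents move to $0$ at constant speed during $[0,\tau_0]$. The interval $[1/2,1]$ is divided into $N$ equal slots. Along a spanning tree of $\mathcal C_0$ directed toward $o$, the agents $i\ne o$ of $\mathcal C_0$ take one slot each, children first. Each sends $r_ix_i(0)$ plus the sum of the readings from its children. Agent $o$ forms the same sum and obtains
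\begin{equation}\label{z}
z=r^Tx(0)+\nu_0,
\end{equation}
where $\nu_0$ is centered Gaussian with variance at most $16N^2\bar\sigma^2/M^2$. With $\bar k$ an integer nearest to $z/\Delta$, it computes
\begin{equation}\label{round}
k^*=\bar k+\chi\big\lfloor(z/\Delta-\bar k)/q+U\big\rfloor .
\end{equation}
Here $U$ is uniform on $[0,1)$ and $\chi$ is Bernoulli with mean $q$, and they are drawn independently from the seed $\xi_o$. In the last slot, agent $o$ moves to $\Delta k^*$.

\emph{Rounds.} Let $T_n=(1+\epsilon)^n$. Round $n\ge0$ is the interval $[T_n,T_{n+1})$. Agent $i$ enters it at the position $\Delta k_i(n)$, where the integer $k_i(n)$ is its \emph{label}. Thus $k_o(0)=k^*$, and $k_i(0)=0$ for $i\ne o$.

The first fraction $1-\epsilon$ of the round is its \emph{listening period}. The rest is divided into $2N$ equal slots, whose quarters have length $\epsilon^2T_n/(8N)$. Readings in these slots are rounded to the nearest integer, and all ties are broken by a fixed rule. Let $W_n$ be the union of the listening periods of rounds $n-J,\dots,n$, where negative indices are omitted. Round $n$ starts with no agent alarmed and has four steps.

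1) \emph{Test.} All agents stand still during the listening period. Agent $i$ then forms an estimate $\hat k_{ji}$ for each $j\in\mathcal N_i$. If it has read an announcement from $j$ (see step 3) in rounds $n-J,\dots,n-1$, then $\hat k_{ji}$ is the latest such label. Otherwise $\hat k_{ji}=(\Delta|W_n|)^{-1}\int_{W_n}dy_{ji}$. The agent becomes \emph{alarmed} if
\begin{equation}\label{test}
\sum_{j\in\mathcal N_i}\sigma_{ji}^{-2}\big(\hat k_{ji}-k_i(n)\big)^2>\beta^2 .
\end{equation}

2) \emph{Spread.} In each of the first $N-1$ slots, the alarmed agents send $1$ and the others send $0$. An agent becomes alarmed when it reads a nonzero integer from an in-neighbor in its own component.

3) \emph{Repair.} The $i$-th of the next $N$ slots belongs to agent $i$. If it is alarmed, it chooses $k_i(n+1)$ and \emph{announces} it by sending $2k_i(n+1)+1$. All other messages are $0$. An odd reading $2k+1$ from $j$ in the slot of $j$ is taken as an announcement of $k$. An alarmed agent chooses as follows.
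\begin{itemize}
\item Agent $o$ keeps $k^*$.
\item Any other leader $i$ takes the integer congruent to $n$ modulo $R$ that is nearest to $\hat k_{\pi(i)i}$.
\item A non-leader copies the announcement read from its parent in this round, and keeps its label if there is none.
\end{itemize}
Agents that are not alarmed keep their labels.

4) \emph{Move.} In the last slot, agent $i$ moves at constant speed to $\Delta k_i(n+1)$.

The motion in a slot depends only on data received before that slot. Hence the scheme is defined for all continuous signals, the closed loop has a unique solution, and the inputs $u_i$ are piecewise constant.

\subsection{Convergence analysis}
Define the vector $\zeta(n)$, indexed by the edges, by
\begin{equation*}
\zeta_{ji}(n)=\frac1{\Delta|W_n|}\int_{W_n}dw_{ji},
\end{equation*}
and let $\zeta_i(n)=(\zeta_{ji}(n))_{j\in\mathcal N_i}$. Call round $n\ge J$ \emph{good} if $\|\zeta(n)\|<\beta$ and all slot noises of rounds $n-J,\dots,n$ have absolute value less than $1/2$. This property depends only on the noises. The next lemma is deterministic, and it is where the equation for $\beta$ enters the construction.

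\begin{lemma}\label{stab}
If rounds $n-L,\dots,n$ are good, then all agents stand still at $\Delta k^*$ throughout round $n$.
\end{lemma}
{\bf Proof}.
Consider any good round $m$. All messages of rounds $m-J,\dots,m$ are read correctly, and a label changes only with an announcement. If $j$ announced in rounds $m-J,\dots,m-1$, its latest announcement was $k_j(m)$. If it did not, then $\tilde x_j=\Delta k_j(m)$ on $W_m$. Hence, in round $m$,
\begin{equation}\label{estimate}
|\hat k_{ji}-k_j(m)|\le\sigma_{ji}|\zeta_{ji}(m)|\quad\text{for all }(j,i)\in\mathcal E .
\end{equation}

An agent is \emph{upstream} of a component $\mathcal C$ if it lies outside $\mathcal C$ and has a directed path to $\mathcal C$. Suppose that all agents upstream of $\mathcal C$ enter round $m$ with label $k^*$, and put
\begin{equation*}
S=\{i\in\mathcal C:k_i(m)\ne k^*\}.
\end{equation*}

If $S$ is empty, then by \eqref{estimate} the left side of \eqref{test} is at most $\|\zeta(m)\|^2<\beta^2$ for every $i\in\mathcal C$. Alarms do not spread between components. So no agent of $\mathcal C$ is alarmed, and none moves in this round.

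If $S$ is nonempty, then it is a cut, because $k_o(m)=k^*$. For an edge $(j,i)$ with $i\in\mathcal C$ and exactly one end in $S$, we have $|k_j(m)-k_i(m)|\ge1$. Suppose that \eqref{test} fails for all $i\in\mathcal C$. Then \eqref{estimate} and the triangle inequality give $\sqrt{c_i(S)}\le\beta+\|\zeta_i(m)\|$ for these agents. By \eqref{root},
\begin{equation*}
\|\zeta(m)\|^2\ge F_S(\beta)\ge\beta^2,
\end{equation*}
which is impossible in a good round. So some agent of $\mathcal C$ is alarmed in step 1, all of them are alarmed after step 2, and all adopt the choice of their leader in step 3. For $\mathcal C=\mathcal C_0$, this choice is $k^*$. For another component with leader $i$, \eqref{estimate} gives $|\hat k_{\pi(i)i}-k^*|<\bar\sigma\beta\le R/2$. The choice is then $k^*$ whenever $m\equiv k^*\pmod R$.

Call $\mathcal C$ \emph{settled} if all agents in it and upstream of it have label $k^*$. By the first case, a settled component stays settled through good rounds. By the second, once all components upstream of $\mathcal C$ are settled, $\mathcal C$ is settled after at most $R$ further consecutive good rounds. There are at most $N$ components, and they can be ordered so that upstream ones come first. Hence all are settled after the $L=NR$ rounds $n-L,\dots,n-1$. The first case then applies to every component in round $n$. $\hfill\blacksquare$

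\begin{theorem}\label{upper}
Let Assumption \ref{tree} hold, and let $\Delta>0$ and $0<\kappa<\beta^2\Delta^2/2$. The scheme of Section \ref{design} is a protocol with $x_\infty=\Delta k^*$. For every $x(0)$, every $i$ and every $p\ge2$,
\begin{equation}\label{rate}
\mathbb E|x_i(t)-x_\infty|^p=O(e^{-\kappa t}).
\end{equation}
In particular, it has rate $\kappa$ in all these moments.
\end{theorem}
{\bf Proof}.
For $n\ge J$,
\begin{equation*}
|W_n|=(1-\epsilon)(T_{n+1}-T_{n-J})\ge(1-\epsilon)T_n .
\end{equation*}
The variable $X=\Delta^2|W_n|\|\zeta(n)\|^2$ is chi-squared with one degree of freedom per edge, so $\mathbb E\,e^{(1-\epsilon)X/2}$ is a finite constant. By Markov's inequality,
\begin{equation*}
\mathbb P\{\|\zeta(n)\|\ge\beta\}=O\big(e^{-(1-\epsilon)^2\kappa_0T_n}\big).
\end{equation*}
Rounds $n-J,\dots,n$ contain a bounded number of slot noises, and their quarters have length at least $\epsilon^3T_n/(16N)$. By \eqref{gain} and \eqref{slot}, each of these noises reaches $1/2$ in absolute value with probability at most $2e^{-\kappa_0T_n}$.

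For $n\ge J+L$, let $D_n$ be the event that one of the rounds $n-L,\dots,n$ is not good. Since $T_{n-L}=(1+\epsilon)^{-L-1}T_{n+1}$, we obtain
\begin{equation}\label{bad}
\mathbb P(D_n)=O(e^{-\kappa_1T_{n+1}}).
\end{equation}

It remains to bound the states on $D_n$. Let $Z_n=1+\max_i\max_{m\le n}|k_i(m)|$, and let $\nu_n^*$ be the largest absolute slot noise of rounds $n-J,\dots,n$. If agent $j$ sends $0$ or $2k+1$ in its repair slot and the slot noise is $\nu$, then any label read from it has absolute value at most $|k|+|\nu|+1$. Hence the estimates of round $n$ satisfy
\begin{equation*}
|\hat k_{ji}|\le Z_n+1+\nu_n^*+\bar\sigma\|\zeta(n)\|.
\end{equation*}
A leader keeps its label or chooses one within $R/2$ of such an estimate, and a chain of copies has length less than $N$. Therefore
\begin{equation*}
Z_{n+1}\le Z_n+N\big(R+1+\nu_n^*+\bar\sigma\|\zeta(n)\|\big).
\end{equation*}
Every moment of the last term is bounded uniformly in $n$, and $Z_0=1+|k^*|$ has all moments. By Minkowski's inequality,
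\begin{equation}\label{labels}
(\mathbb E\,Z_n^s)^{1/s}=O(n)\quad\text{for every }s\ge1 .
\end{equation}

During round $n$, we have $|x_i(t)-\Delta k^*|\le2(\Delta+M)Z_{n+1}$. By Lemma \ref{stab}, the left side vanishes outside $D_n$. By \eqref{eps}, we can choose $s>1$ with $\kappa_2:=(1-1/s)\kappa_1>\kappa$. H\"older's inequality, \eqref{bad} and \eqref{labels} give
\begin{equation}\label{holder}
\mathbb E\big(Z_{n+1}^p1_{D_n}\big)=O\big(n^pe^{-\kappa_2T_{n+1}}\big)=O(e^{-\kappa T_{n+1}}).
\end{equation}
As $t<T_{n+1}$ in round $n$, this proves \eqref{rate}, and hence property (iii). Properties (i) and (ii) hold by construction. $\hfill\blacksquare$

\subsection{Accuracy analysis}
The two preceding theorems match, and together they give the exact trade-off between speed and accuracy.

\begin{theorem}\label{exact}
Let Assumption \ref{tree} hold and let $p\ge2$. The supremum of the rates in the $p$-th moment is
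\begin{itemize}
\item $2\beta^2V$ over all protocols with mean-square accuracy $V$;
\item $2\beta^2\alpha^2$ over all protocols with $(\rho,\alpha)$ accuracy, for every $\rho\in(0,1)$.
\end{itemize}
In both cases, every smaller rate is attained by an unbiased protocol of Section \ref{design}.
\end{theorem}
{\bf Proof}.
Let a protocol have rate $\kappa$, and put $\Delta=\sqrt{2\kappa}/\beta$. Take any $v\in\Lambda$. By Theorem \ref{lower}, $\Lambda$ does not meet $(v,v+\Delta)$. For $x(0)=(v+\Delta/2)\mathbf 1_N$, it follows that
\begin{equation*}
|x_\infty-r^Tx(0)|\ge\Delta/2\quad\text{a.s.}
\end{equation*}
The two notions of accuracy then force $V\ge\Delta^2/4$ and $\alpha>\Delta/2$, respectively. These give $\kappa\le2\beta^2V$ and $\kappa<2\beta^2\alpha^2$.

Conversely, $\mathbb E\lfloor s+U\rfloor=s$ for every real $s$. So \eqref{round} gives $\mathbb E(\Delta k^*\mid z)=z$, and by \eqref{z} the protocol of Section \ref{design} is unbiased.

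Given $\kappa<2\beta^2V$, choose $\Delta<2\sqrt V$ with $\kappa<\beta^2\Delta^2/2$, and let $q=1$. Conditionally on $z$, the label $k^*$ takes at most two adjacent values. Hence
\begin{equation}\label{mse}
\mathbb E(x_\infty-r^Tx(0))^2\le\Delta^2/4+16N^2\bar\sigma^2/M^2,
\end{equation}
which is at most $V$ for large $M$.

Given $\kappa<2\beta^2\alpha^2$, choose $\Delta<2\alpha$ with $\kappa<\beta^2\Delta^2/2$, and let $q=\rho/2$. With probability at least $1-\rho/2$, we have $|\Delta k^*-z|\le\Delta/2$. For large $M$, also $\mathbb P\{|\nu_0|\ge\alpha-\Delta/2\}\le\rho/2$. This gives $(\rho,\alpha)$ accuracy. In both cases, Theorem \ref{upper} provides the rate. $\hfill\blacksquare$

\begin{remark}
Suppose that the limit in the scheme of \cite{Liang23} has variance $V_0>0$. With the same channels, the same threshold, no bias and no larger variance, the bound $O(t^{-p\gamma/2})$ can be improved to $O(e^{-\kappa t})$ for every $\kappa<2\beta^2V_0$, and for no $\kappa>2\beta^2V_0$. The improvement is asymptotic and has a cost. Unlike that scheme, ours is designed from the whole graph, its inputs are not uniformly bounded, and $M$ grows without bound as $\kappa$ approaches the limit.
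\end{remark}

We next include privacy, in the sense of Gaussian differential privacy \cite{Dong22}. Consider an eavesdropper who records every $y_{ji}$ on $[0,\infty)$. A protocol is \emph{$\mu$-private} if, for any two initial states that differ in one coordinate by at most $1$, testing between the two laws of the record is at least as hard as testing between unit-variance Gaussian laws with means $0$ and $\mu$. The proof below uses the usual one-time perturbation of the initial states, as in \cite{Nozari17}.

\begin{corollary}\label{privacy}
Let Assumption \ref{tree} hold, and let $p\ge2$, $\mu>0$ and $V>\|r\|^2/\mu^2$. Over the $\mu$-private protocols with mean-square accuracy $V$, the supremum $\kappa_\mu$ of the rates in the $p$-th moment satisfies
\begin{equation*}
2\beta^2\big(V-\|r\|^2/\mu^2\big)\le\kappa_\mu\le2\beta^2V .
\end{equation*}
\end{corollary}
{\bf Proof}.
The upper bound follows from Theorem \ref{exact}. For the lower bound, take $\varsigma>1/\mu$ and $q=1$. After time $\tau_0$, let agent $i$ use $x_i(0)+\varsigma\psi_i$ in place of $x_i(0)$, where $\psi_i$ is a private standard Gaussian variable. The proof of Theorem \ref{upper} is unchanged, and \eqref{mse} increases by $\varsigma^2\|r\|^2$. So every rate below $2\beta^2(V-\varsigma^2\|r\|^2)$ is attained at accuracy $V$.

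At time $\tau_0$, all states and held values are $0$. Hence the record is a randomized function, not depending on $x(0)$, of the perturbed values and of the record on $[0,\tau_0]$. On that interval, $\tilde x_i$ is a deterministic function of $x_i(0)$. It changes by at most $1+2\theta(0)$ when $x_i(0)$ changes by at most $1$. Thus the perturbed values and the initial record are jointly Gaussian with a fixed covariance, and the shift of their mean has squared Cameron--Martin norm at most
\begin{equation*}
\varsigma^{-2}+\tau_0\Gamma^2(1+2\theta(0))^2 .
\end{equation*}
This is at most $\mu^2$ for small $\tau_0$, and then the protocol is $\mu$-private. It remains to let $\varsigma\to1/\mu$. $\hfill\blacksquare$

For a balanced digraph $\|r\|^2=1/N$, so privacy costs at most the fraction $1/(N\mu^2V)$ of the optimal rate.

\subsection{Zeno behavior analysis}
The speed of the protocol does not require persistent triggering.

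\begin{theorem}\label{zeno}
Under the conditions of Theorem \ref{upper}, for every $x(0)$ the total number of events on $[0,\infty)$ has finite expectation. Almost surely, all agents equal $x_\infty$ from some finite time on, and the inter-event times of each agent have a positive lower bound.
\end{theorem}
{\bf Proof}.
A ramp of height $h$ that ends at time $t$ causes at most $1+h/\theta(t)$ events, and standing still causes none. The initial stage has a bounded number of ramps, whose heights have finite means.

In round $n$, an agent performs at most $4N$ ramps, each of height at most $2(\Delta+M)Z_{n+1}$. So it has at most
\begin{equation*}
4N\big(1+2(\Delta+M)Z_{n+1}/\theta(T_{n+1})\big)
\end{equation*}
events in this round, a number with finite mean. For $n\ge J+L$, it has no event outside $D_n$, by Lemma \ref{stab}. By \eqref{holder} and $Z_{n+1}\ge1$, the expected number of events in round $n$ is $O(e^{-\kappa T_{n+1}}/\theta(T_{n+1}))$. This is summable, because $1/\theta$ grows at most polynomially.

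Each agent therefore has finitely many triggering instants a.s., and their gaps have a positive lower bound. By \eqref{bad} and the Borel--Cantelli lemma, only finitely many $D_n$ occur. Lemma \ref{stab} then gives the claim on the states. $\hfill\blacksquare$

\section{Examples}\label{Ex}
We evaluate the limit when all edges have the same noise intensity $\sigma$. Since $\beta$ is proportional to $1/\sigma$, we compute with $\sigma=1$. An undirected edge stands for two directed edges with independent noises. Table \ref{tab} lists the results.

\begin{table}[htbp]
\centering
\caption{The speed limit at mean-square accuracy $V$.}
\label{tab}
\begin{tabular}{lcc}
\toprule
Topology & $\sigma\beta$ & Supremum of the rates\\
\midrule
Directed tree & $1/2$ & $V/(2\sigma^2)$\\
Undirected tree & $2-\sqrt2$ & $(12-8\sqrt2)V/\sigma^2$\\
Directed cycle & $2-\sqrt2$ & $(12-8\sqrt2)V/\sigma^2$\\
Undirected cycle, $N\ge4$ & $2/3$ & $8V/(9\sigma^2)$\\
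\bottomrule
\end{tabular}
\end{table}

In a directed tree, every cut is a single agent, and $F_S(b)=(1-b)_+^2$. In a strongly connected digraph, every cut is crossed in both directions, so $F_S(b)\ge2(1-b)_+^2$. Undirected trees and directed cycles have cuts with equality, and $2(1-b)_+^2=b^2$ gives $b=2-\sqrt2$. In an undirected cycle, the $c_i(S)$ are integers with sum at least $4$, and $(\sqrt c-2/3)_+^2\ge c/9$ for every integer $c\ge0$. Thus $F_S(2/3)\ge4/9$, with equality when $S$ consists of two adjacent agents and $N\ge4$. None of these limits depends on $N$.

For a general network, let $c_*=\min_S\max_{i\in\mathcal C(S)}c_i(S)$. The sum \eqref{FS} is at least its largest term, and it vanishes at $b=\max_i\sqrt{c_i(S)}$. Hence
\begin{equation}
c_*/4\le\beta^2<c_* .
\end{equation}
Up to a factor of four, the strength of a cut is therefore that of the single agent most exposed to it.

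For instance, the complete graph has $c_*\ge N/2$, so its limit is at least $NV/(4\sigma^2)$. Now join two complete graphs on $N/2$ agents by a perfect matching. The edge connectivity is $N/2$, but $c_*=1$. On this network, no protocol with mean-square accuracy $V$ reaches the rate $2V/\sigma^2$, however large $N$ is.

\section{Conclusion}\label{Con}
We have found the supremum of the exponential rates of consensus over edges with independent white noise, for digraphs with a spanning tree and protocols with a vanishing holding error. It equals $2\beta^2V$ at mean-square accuracy $V$ and $2\beta^2\alpha^2$ at $(\rho,\alpha)$ accuracy. The obstruction is that an agent which rarely leaves a correct agreement must also tolerate a moderate bias, so a split of the network can go unnoticed. A protocol with one local test per agent approaches the limit with finitely many events. Two questions remain open: the exact value of $\kappa_\mu$ in Corollary \ref{privacy}, and whether the limit can be approached without knowledge of the graph.

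\section*{Appendix}
\subsection*{Proof of Lemma \ref{change}}
We use Girsanov's theorem for processes of diffusion type \cite[Ch.~7]{Liptser01} in the following form. If the drifts are locally square integrable along every path, then $P$ and $Q$ are equivalent on each $\mathcal F_t$, and the density of $P$ with respect to $Q$ is $Y_t=\exp(\mathcal M_t-\langle\mathcal M\rangle_t/2)$. Here $\mathcal M$ is a continuous local $Q$-martingale with $\mathcal M_0=0$ and
\begin{equation*}
\langle\mathcal M\rangle_t=\sum_{(j,i)\in\mathcal E}\sigma_{ji}^{-2}\|f_{ji}-f'_{ji}\|_{[0,t]}^2 .
\end{equation*}

For $s>1$, the process $\exp(s\mathcal M_t-s^2\langle\mathcal M\rangle_t/2)$ is a nonnegative supermartingale that starts at $1$. Since $\langle\mathcal M\rangle_\tau\le H^2$ on $A$, optional stopping gives $\mathbb E_Q(Y_\tau^s1_A)\le e^{s(s-1)H^2/2}$. By H\"older's inequality,
\begin{equation*}
P(A)=\mathbb E_Q(Y_\tau1_A)\le e^{(s-1)H^2/2}Q(A)^{1-1/s}.
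\end{equation*}
Equivalently,
\begin{equation*}
\ell_P(A)^2\ge(1-1/s)\ell_Q(A)^2-(s-1)H^2 .
\end{equation*}
If $0<H<\ell_Q(A)<\infty$, the choice $s=\ell_Q(A)/H$ yields $\ell_P(A)\ge\ell_Q(A)-H$. The case $H=0$ follows by letting $s\to\infty$. If $\ell_Q(A)\le H$ there is nothing to prove, and if $\ell_Q(A)=\infty$ then $\ell_P(A)=\infty$. Exchanging $P$ and $Q$ gives the other inequality. $\hfill\blacksquare$

\end{document}
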